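# The Local Error Histories of an Iterated Approximate Eigensolver

Claude

*Autonomous unpublished manuscript*

**Abstract** Hofstätter and Koch showed that one step of their block eigensolver can increase the error of an eigenvector approximation. We determine what can happen in several steps. We consider a fixed positive definite pencil with simple eigenvalues, exact arithmetic, and the limit of small initial errors. Positive numbers $f_0,\dots,f_K$ are the successive scaled errors of one eigenvector, for some pencil and some block size, if and only if $f_k^2<f_{k-1}^2+f_{k+1}^2$ for $0<k<K$. Block size $8K+4$ suffices, and our condition on the relative spectral gap $\gamma$ is optimal up to a constant in the worst case. Moreover, as $\gamma\to0$, the error can stay above its initial value for $(1+o(1))\log(1/\gamma)/(4\gamma)$ steps, and it can increase in a number of consecutive steps of order $1/\gamma$. Both phenomena occur for block size two, and no block size allows more.

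**Keywords** Generalized eigenvalue problem; Iterative diagonalization; Block steepest descent; Prescribed convergence curves

**Mathematics Subject Classification** 65F15, 65F10, 15A18

## 1 Introduction

In this paper, we study the repeated application of a subspace method for the lowest $m$ eigenpairs of $Hx=\lambda Sx$. The method was developed for the electronic structure code WIEN2k [2] and analyzed by Hofstätter and Koch [6]. One step is a Rayleigh–Ritz projection onto the span of the current block $Y$ and of $H^{-1}SY$.

Let $r=\lambda_j/\lambda_{m+1}\in(0,1)$. By [6, Theorem 1], one step multiplies the error of the $j$-th eigenvector, to first order, by at most

$$
r\quad\text{if } m=1 \text{ or } r\le 2\sqrt2-2,\qquad \frac{(2-r)^2}{4\sqrt{1-r}}\quad\text{otherwise.}\tag{1}
$$

The second factor exceeds one for $r$ close to one, and [6, Example 2] exhibits an increase of about $0.3\%$ in a single step. This behavior is regarded there as pathological. A remark in [6, Appendix A.1] proposes to describe further steps by iterating the first-order error map. One may therefore hope that an increase is an isolated event which the following steps repair.

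For $m=1$ the method is a steepest descent iteration, and Knyazev and Skorokhodov proved that the tangent of the error angle contracts in every step [7, Theorem 1.3.1]. For block gradient methods there are sharp single-step estimates [11] and cluster robust multi-step estimates [13] for the Ritz values. Ritz values converge monotonically, however, and such estimates give only a decreasing envelope for the eigenvector error.

For unrestarted Krylov methods, the limits of convergence theory have been established by constructing problems with prescribed behavior. This was done by Scott [12] for the Lanczos method, by Greenbaum, Pták and Strakoš [5] for GMRES, by Meurant [9] for conjugate gradients, and by Kubínová and Soodhalter [8] for block Arnoldi and GMRES. In those methods, each step brings new entries of the projected matrix into play. The present method is restarted after every step, and we know of no earlier result of this kind for it.

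We show that the successive eigenvector errors obey a three-term inequality, and that this is the only restriction which holds for all gaps and block sizes. In particular, every finite increasing sequence occurs, and the errors of every second iterate can be prescribed at will. We also prove bounds in terms of the gap and give matching examples.

Our first-order model extends [6, Proposition 1] to several steps and to rank deficient search spaces. Lemma 1 and the identities (11) are block forms of facts from the classical analysis of steepest descent [1,4], see also [3]. Recursions for the reciprocal of an energy, such as (13), are standard for gradient methods [10, Section 2.1.5]. The main new ingredient is a construction which switches an error component on and off at prescribed steps.

Section 2 describes the algorithm and its first-order model. Section 3 states the results. Section 4 contains examples which show that the bounds are sharp, and Section 5 concludes. The remaining proofs are in Appendix A.

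## 2 The Iterated Algorithm

### 2.1 Error Histories

Throughout, $H,S\in\mathbb R^{n\times n}$ are symmetric positive definite and do not change during the iteration. The eigenvalues are $0<\lambda_1<\dots<\lambda_n$, with $S$-orthonormal eigenvectors $x_1,\dots,x_n$, and $X_{1:m}=[x_1,\dots,x_m]$. One step reads as follows.

- Input: $Y^{(k)}=[y_1,\dots,y_m]$, with Rayleigh quotients $\vartheta_1,\dots,\vartheta_m$.
- Form $Z=[z_1,\dots,z_m]$ with $z_i=H^{-1}(H-\vartheta_iS)y_i$.
- Output: the block $Y^{(k+1)}$ of $S$-normalized Ritz vectors for the $m$ lowest Ritz values on $\operatorname{span}[Y^{(k)}\ Z]$.

The search space equals $\operatorname{span}[Y^{(k)}\ \ H^{-1}SY^{(k)}]$ and depends only on the span of $Y^{(k)}$. We therefore let $Y^{(0)}$ consist of the Ritz vectors of its span as well. Fix $j\le m$, choose signs such that $x_j^TSy_j^{(k)}>0$, and put

$$
\mathrm{err}_k=\|y_j^{(k)}-x_j\|_S,\qquad \gamma=\frac{\lambda_{m+1}-\lambda_j}{\lambda_j},\qquad \delta=\frac{\gamma}{1+\gamma}.
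$$

The norm $\|y\|_S=(y^TSy)^{1/2}$ is the one used in [6]. We call $\gamma$ the *gap*.

**Definition** Positive numbers $f_0,\dots,f_K$, $K\ge1$, form an *error history* of the problem $(H,S,m,j)$ if, along some sequence $\varepsilon\downarrow0$, there are initial blocks $Y^{(0)}=X_{1:m}+O(\varepsilon)$ such that $\mathrm{err}_k/\varepsilon\to f_k$ for $0\le k\le K$.

### 2.2 The First-Order Model

Let $G$ be a symmetric operator with spectrum in $(0,1)$ on a finite-dimensional space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The quadratic forms

$$
E(e)=\langle e,Ge\rangle,\qquad F(e)=|e|^2-E(e)
$$

are positive definite. An *orbit* of $G$ is a sequence of vectors $e_k$ and subspaces $\mathcal R_k$ with

$$
Ge_k\in\mathcal R_k,\qquad e_k-e_{k+1}\in\mathcal R_k,\qquad \mathcal R_k\perp\mathcal R_{k+1}.\tag{2}
$$

In particular $Ge_{k+1}\perp\mathcal R_k$, so $e_{k+1}$ is the unique minimizer of $E$ on $e_k+\mathcal R_k$.

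**Proposition 1** *For every error history of a problem with gap $\gamma$, there is an orbit of an operator with spectrum in $[\delta,1)$ such that $f_k^2=F(e_k)$ for $0\le k\le K$.*

For a subspace $\mathcal R\neq\{0\}$ with orthogonal projector $P$, let

$$
\mathcal R^+=(I-P)G\mathcal R,\qquad \beta(\mathcal R)=\min\{|(I-P)Gu| : u\in\mathcal R,\ |u|=1\}.
$$

We call $\mathcal R$ *regular* if $\beta(\mathcal R)>0$.

**Lemma 1** *If $\mathcal R$ is regular, then $\beta(\mathcal R^+)\ge\beta(\mathcal R)$. Moreover, $E(u)(1-E(u))\ge\beta(\mathcal R)^2$ for all unit vectors $u\in\mathcal R$.*

*Proof* The map $B=(I-P)G:\mathcal R\to\mathcal R^+$ is bijective with smallest singular value $\beta(\mathcal R)$. For $v\in\mathcal R^+$, the distance of $Gv$ from $\mathcal R^+$ is at least $|PGv|=|B^Tv|\ge\beta(\mathcal R)|v|$. The second claim follows from $\beta(\mathcal R)^2\le|Gu-E(u)u|^2=|Gu|^2-E(u)^2$ and $G^2\le G$. □

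An orbit is *regular* if $\mathcal R_0$ is regular and $\mathcal R_{k+1}=\mathcal R_k^+$ for all $k$. A regular $\mathcal R_0$ and a vector $e_0\in G^{-1}\mathcal R_0$ start exactly one regular orbit, because the minimizer $e_1$ satisfies $Ge_1=-(I-P)G(e_0-e_1)\in\mathcal R_0^+$. Regularity is an open condition, and finitely many steps of a regular orbit depend continuously on $(G,\mathcal R_0,e_0)$. Hence the spectrum of $G$ can be made simple at the cost of an arbitrarily small change of $e_0,\dots,e_K$.

Regular orbits are realized by the algorithm.

**Proposition 2** *Let $\gamma>0$, $K\ge1$ and $0<\lambda_1<\dots<\lambda_m$ be given, and let $j=m$. Let $G$ act on a space of dimension $N$ and have simple spectrum in $(\delta,1)$. Let $\mathcal R_0$ be regular of dimension $m$, and let $0\ne e_*\in G^{-1}\mathcal R_0$.*

*Then there is a pencil of order $m+N+1$, with these lowest eigenvalues and gap $\gamma$, for which the following holds. For $e_0$ in a compact neighborhood of $e_*$ in $G^{-1}\mathcal R_0$, there are initial blocks $X_{1:m}+O(\varepsilon)$ such that*

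$$
\mathrm{err}_k^2/\varepsilon^2\to F(e_k)>0\qquad(\varepsilon\to0,\ 0\le k\le K)
$$

*uniformly in $e_0$, where $(e_k,\mathcal R_k)$ is the regular orbit. For small $\varepsilon$, the first $K$ search spaces have dimension $2m$, and these errors are continuous in $e_0$.*

We shall also use certain limits of regular orbits. A *spectral subspace* of a symmetric operator is a sum of full eigenspaces.

**Proposition 3** *Consider an orbit of $G$ whose subspaces all have the same dimension and which is regular from an index $k_*$ on. Suppose that, for $k<k_*$, $\mathcal R_k$ is a spectral subspace of the compression of $G$ to $\mathcal R_{k+1}^\perp$. Then every finite initial part of the orbit is a limit of the corresponding parts of regular orbits of operators $\tilde G\to G$.*

Propositions 1 and 2 are proved in Subsection A.1, and Proposition 3 in Subsection A.3.

## 3 The Main Results

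The first theorem holds for every block size and needs no assumption on the rank of $[Y\ Z]$.

**Theorem 1** *Every error history of a problem with gap $\gamma$ satisfies*

$$
f_k^2<f_{k-1}^2+f_{k+1}^2,\qquad 0<k<K,\tag{3}
$$

$$
\Big(\sum_{i=0}^{p-1}\frac1{f_i^2}\Big)\Big(f_K^2+\sum_{k=p+1}^{K-1}(k-p)(f_{k+1}-f_{k-1})^2\Big)\le\frac1{4\gamma},\qquad 1\le p\le K,\tag{4}
$$

$$
f_k\le\frac{(1+4\gamma)^{-(k-1)/2}}{2\sqrt\gamma}\,f_0,\qquad 1\le k\le K.\tag{5}
$$

Our main result is that (3) is also sufficient.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $f_0,\dots,f_K>0$ satisfy (3). Let $\sigma$ be the smallest of the numbers $f_k^2$, $0\le k\le K$, and $f_{k-1}^2+f_{k+1}^2-f_k^2$, $0<k<K$. Suppose that*

$$
0<\gamma\le\frac{c\,\sigma}{K^2\,(f_0^2+\dots+f_K^2)}.\tag{6}
$$

*Let $j=m=8K+4$, and let $0<\lambda_1<\dots<\lambda_m$ be arbitrary. Then there is a pencil of order $38K+20$, with these lowest eigenvalues and gap $\gamma$, such that for every sufficiently small $\varepsilon>0$ some initial block $X_{1:m}+O(\varepsilon)$ yields exactly*

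$$
\mathrm{err}_k=\varepsilon f_k,\qquad 0\le k\le K.
$$

*The matrix $[Y\ Z]$ has full rank in all $K$ steps.*

Thus $1,2,4,\dots,2^K$ is an error history, whereas $1,2,1$ is not. Arbitrary positive values $f_0,f_2,f_4,\dots,f_{2K}$ can be prescribed, since (3) holds with $f_{2k+1}=\max(f_{2k},f_{2k+2})$.

Long periods of growth do not require large blocks.

**Theorem 3** *The following occur for problems with $j=m=2$ and $n\le8$.*

*(a) For every $\kappa>0$ there are $c_\kappa,\gamma_\kappa>0$ such that, for all $0<\gamma<\gamma_\kappa$ and $K\ge1$, some problem with gap $\gamma$ has an error history with*

$$
f_k\ge\frac{c_\kappa}{\sqrt\gamma}\,\big(1-(2+\kappa)\gamma\big)^k f_0,\qquad 1\le k\le K.\tag{7}
$$

*(b) If $0<(K+1)\gamma\le1/438$, some problem with gap $\gamma$ has an error history with $f_0<f_1<\dots<f_K$.*

**Corollary 1** *Consider the error histories of all problems with gap $\gamma$, and let $\gamma\to0$. The largest $K$ for which $f_1,\dots,f_K>f_0$ is possible equals*

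$$
(1+o(1))\,\frac{\log(1/\gamma)}{4\gamma}.
$$

*The largest $K$ for which $f_0<\dots<f_K$ is possible lies between $1/(438\gamma)-2$ and $1/(4\gamma)$. Both statements remain true if only $m=2$ is allowed.*

*Proof* For the first statement, compare (5) with (7) and let $\kappa\to0$. For the second, use Theorem 3(b) and (4) with $p=K$. □

## 4 Examples

Examples 1 and 2 prove Theorem 3. Example 3 concerns the sharpness of (6). From now on, $\|\cdot\|$ is the standard norm of a coordinate vector.

### 4.1 Example 1

Here the first step creates a large error along a slowly converging eigenvector, and the later steps behave like the method with $m=1$.

Choose $\theta\in(0,1/4)$ with $(1+\theta)/(1/2-\sqrt\theta)\le2+\kappa$, and put $\alpha=(1+\theta)\delta$. Let $\gamma$ be so small that $\alpha<\theta$. On $\mathbb R^3$ take

$$
G=\operatorname{diag}(\alpha,\theta,1-\theta),\qquad \rho=(\sqrt\alpha,1,1)^T,\qquad e_1=G^{-1}\rho,
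$$

with $\mathcal R_0=\rho^\perp$ and $\mathcal R_1=\operatorname{span}\rho$. Let $e_0=(0,s,t)^T$, where

$$
\theta s+(1-\theta)t=0,\qquad s+t=1+\frac1\theta+\frac1{1-\theta}.
$$

These equations say that $Ge_0\perp\rho$ and $e_0-e_1\perp\rho$, so (2) holds for $k=0$. The value $F(e_0)$ depends only on $\theta$.

As $\gamma\to0$, we have $\beta(\mathcal R_1)\to1/2-\theta$. Hence $\beta(\mathcal R_1)^2\ge1/4-\theta$ for small $\gamma$. Continue regularly from index $1$. Then $e_{k+1}=(I-G/a_k)e_k$, where $a_k$ is the Rayleigh quotient of $G$ on the line $\mathcal R_k$. Lemma 1 gives $a_k\ge1/2-\sqrt\theta$. The first component of $e_k$ therefore shows that

$$
F(e_k)\ge\frac{1-\alpha}{\alpha}\big(1-(2+\kappa)\gamma\big)^{2(k-1)},\qquad k\ge1.
$$

Adjoin two orthonormal eigenvectors $b_1,b_2$ of $G$ with distinct eigenvalues in $(1-\theta,1)$. For $k\ge1$, enlarge $\mathcal R_k$ by $b_1+(-1)^kb_2$. Now all subspaces have dimension two, and the orbit is regular from index $1$ on. The compression of $G$ to $\mathcal R_1^\perp$ has eigenvalues at most $1-\theta$ on $\mathcal R_0$ and one larger eigenvalue. Propositions 3 and 2 yield (7) with $n=8$.

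### 4.2 Example 2

Let $\varrho=1-146\gamma$ and $C=\operatorname{diag}(\varrho,\varrho^2)$. For $e=(u,v)\in\mathbb R^2\times\mathbb R^2$, define the inner product and the operator $G$ by

$$
|e|^2=W(u)+W(v),\qquad W(u)=2\|u\|^2+72(u_1-u_2)^2,
$$

$$
E(e)=\|u\|^2-2u^TCv+\|v\|^2.
$$

Since $2\|u\|^2\le W(u)\le146\|u\|^2$, the spectrum of $G$ lies in $[\gamma,1)\subset(\delta,1)$.

Put $s_k=0.9\,\varrho^k$ and $w_k=(s_k,s_k^2)^T$, so that $w_{k+1}=Cw_k$. The vectors

$$
e_0=(w_0,w_1),\quad e_1=(w_2,w_1),\quad e_2=(w_2,w_3),\quad e_3=(w_4,w_3),\ \dots
$$

form a regular orbit, with $\mathcal R_k$ alternating between the $u$-plane and the $v$-plane. As $E(e_k)$ decreases,

$$
F(e_{k+1})-F(e_k)\ge W(w_{k+2})-W(w_k).
$$

For $0.6\le s\le0.9$,

$$
\frac{d}{ds}W(s,s^2)=4s\big(1+2s^2-36(1-s)(2s-1)\big)\le4s(2.62-2.88)<0.
$$

If $(K+1)\gamma\le1/438$, then $s_{K+1}\ge0.9\,(1-146(K+1)\gamma)\ge0.6$. Hence $F(e_0)<\dots<F(e_K)$, and Proposition 2 gives Theorem 3(b) with $n=7$.

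### 4.3 Example 3

For $K\ge3$ and $Q\ge2$, consider

$$
(f_0,\dots,f_K)=(1,1,Q,Q,1,1,Q,Q,\dots).
$$

Here $\sigma=1$, and Theorem 2 realizes this history whenever $\gamma\le c/(2K^3Q^2)$.

Conversely, $|f_{k+1}-f_{k-1}|=Q-1$ for all $k$, and $\sum_{i<p}f_i^{-2}\ge p/2$. With $p=\lfloor K/2\rfloor$, inequality (4) shows that every problem with this history has

$$
\gamma\le\frac1{p(K-p)(K-p-1)(Q-1)^2}\le\frac{64}{K^3Q^2}.
$$

So on this family, (6) is sharp up to an absolute constant, in both the length and the amplitude.

## 5 Conclusions

For a fixed positive definite pencil and small initial errors, the increase permitted by (1) need not be repaired quickly. For block size two it can persist as long as (5) allows, to leading order. If the gap and the block size are unrestricted, (3) describes the finite error histories completely.

These are worst-case results in exact arithmetic. The constructions based on Proposition 3 use nearly dependent residuals, and we have not estimated how small $\varepsilon$ must be. We make no claim about how often such histories arise in electronic structure calculations. We also do not know whether a block size independent of $K$ suffices in Theorem 2.

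## A Proofs of Theorems 1 and 2

Subsection A.1 relates the algorithm to orbits, and Subsection A.2 proves Theorem 1. After proving Proposition 3 in Subsection A.3, we construct histories consisting of a single plateau in Subsection A.4. Subsection A.5 reduces the general case to this one.

### A.1 Passage to First Order

Use $H$-orthonormal eigenvectors as a basis. Then $H=I$ and $S=T=\operatorname{diag}(1/\lambda_i)$. Let $T_1,T_2$ be the diagonal blocks of $T$ of orders $m$ and $n-m$, and put $G_i=I-\lambda_iT_2$ for $i\le m$. These matrices are positive definite. The matrix $G=G_j$ has spectrum in $[\delta,1)$.

**Lemma 2** *Let $Y^{(0)}=X_{1:m}+O(\varepsilon)$ along a sequence $\varepsilon\to0$. Then $\operatorname{span}Y^{(k)}=\operatorname{range}\begin{bmatrix}I\\ D_k\end{bmatrix}$ with $D_k=O(\varepsilon)$. Along a subsequence, the columns of $D_k/\varepsilon$ converge to vectors $d_i^{(k)}$ for $0\le k\le K$, and there are subspaces $\mathcal R_k$ of dimension at most $m$ with*

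$$
G_id_i^{(k)}\in\mathcal R_k,\qquad d_i^{(k)}-d_i^{(k+1)}\in\mathcal R_k,\qquad \mathcal R_k\perp\mathcal R_{k+1},\tag{8}
$$

$$
\mathrm{err}_k^2/\varepsilon^2\to F(d_j^{(k)}).\tag{9}
$$

*Proof* Let $P$ be the orthogonal projector onto $\mathcal Y_k=\operatorname{span}Y^{(k)}$. The number $s=\sum_{i>m}P_{ii}=\sum_{i\le m}(1-P_{ii})$ is the sum of the squared sines of the angles between $\mathcal Y_k$ and $\operatorname{span}X_{1:m}$. It satisfies

$$
(\lambda_m^{-1}-\lambda_{m+1}^{-1})\,s\le\operatorname{tr}T_1-\operatorname{tr}(PT)\le(\lambda_1^{-1}-\lambda_n^{-1})\,s.
$$

A Rayleigh–Ritz step does not increase the middle term. This gives the graph representation with $D_k=O(\varepsilon)$. The steps are well defined, since the $m$-th Ritz value stays below $\lambda_{m+1}$ and the next one cannot be below $\lambda_{m+1}$.

Let $\mathcal Z_k=\operatorname{range}(D_kT_1-T_2D_k)$. This space is spanned by the products of $G_i$ with the $i$-th column of $D_k$. The search space is

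$$
\mathcal K_k=\mathcal Y_k+T\mathcal Y_k=\mathcal Y_k\oplus(\{0\}\times\mathcal Z_k).
$$

Since $\mathcal Y_{k+1}\subset\mathcal K_k$, the columns of $D_k-D_{k+1}$ lie in $\mathcal Z_k$.

The Galerkin condition gives $T\mathcal Y_{k+1}\subset\mathcal Y_{k+1}+\mathcal K_k^\perp$, and $\mathcal K_k^\perp$ consists of the vectors $(-D_k^Tw,w)$ with $w\perp\mathcal Z_k$. Multiplying this inclusion by $[-D_{k+1}\ \ I]$, we obtain

$$
\mathcal Z_{k+1}\subset(I+D_{k+1}D_k^T)\,\mathcal Z_k^\perp.\tag{10}
$$

Pass to a subsequence along which all $D_k/\varepsilon$ converge, and each $\mathcal Z_k$ has constant dimension and converges to a subspace $\mathcal R_k$. Then (8) follows.

Finally, the projected matrices $I+D_k^TD_k$ and $T_1+D_k^TT_2D_k$ differ by $O(\varepsilon^2)$ from $I$ and $T_1$, and $T_1$ has simple eigenvalues. Hence $y_j^{(k)}-x_j=\sqrt{\lambda_j}\,(0,d)+O(\varepsilon^2)$, where $d$ is the $j$-th column of $D_k$. As $\lambda_jd^TT_2d=F(d)$, this proves (9). □

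Proposition 1 follows with $e_k=d_j^{(k)}$.

*Proof of Proposition 2* Adjoin to $G$ an eigenvector with eigenvalue $\delta$, which does not affect the orbit. In an orthonormal eigenbasis, put $T_2=(I-G)/\lambda_m$. This defines the pencil, and

$$
G_i=(1-\lambda_i/\lambda_m)I+(\lambda_i/\lambda_m)G.
$$

Let $P_k$ be the projector onto $\mathcal R_k$. Suppose that $G_id\in\mathcal R_k$, and let $d'\in d+\mathcal R_k$ be determined by $G_id'\perp\mathcal R_k$. Then

$$
G_id'=-\frac{\lambda_i}{\lambda_m}(I-P_k)\,G\,(P_kG_i|_{\mathcal R_k})^{-1}G_id.
$$

By regularity, $G_id\mapsto G_id'$ is a linear bijection from $\mathcal R_k$ to $\mathcal R_{k+1}$. In particular, $e_0\ne0$ implies $e_k\ne0$.

Put $d_m=e_*$, take $d_i\in G_i^{-1}\mathcal R_0$ for $i<m$, and propagate all these vectors by this rule. For each $k$, the determinant in $\mathcal R_k$ of the $m$ vectors $G_id_i^{(k)}$ is a polynomial in $d_1,\dots,d_{m-1}$. It is not identically zero, by the bijectivity just shown. Fix $d_1,\dots,d_{m-1}$ such that the determinants for $0\le k\le K$ are all nonzero. They remain so for $d_m=e_0$ in a compact neighborhood of $e_*$.

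Start the algorithm with $D_0=\varepsilon[d_1,\dots,d_{m-1},e_0]$. Apply Lemma 2 to any sequence in which $\varepsilon\to0$ and $e_0$ converges. We claim by induction on $k$ that the limit vectors are the propagated ones. If this holds at step $k$, the limit subspace contains a basis of $\mathcal R_k$ and has dimension at most $m$, so it equals $\mathcal R_k$. Then (8) gives the claim at step $k+1$.

Since the sequence was arbitrary, (9) holds uniformly in $e_0$, and $\dim\mathcal Z_k=m$ for all small $\varepsilon$. Search spaces of full dimension, and their Ritz vectors for simple Ritz values, depend continuously on the data. □

### A.2 Proof of Theorem 1

For any orbit, write $E_k=E(e_k)$, $g_k=e_k-e_{k+1}$ and $\Delta_k=E(g_k)$. By (2), $g_k$ is orthogonal to $g_{k-1}$, $Ge_{k-1}$ and $Ge_{k+1}$. Hence

$$
\Delta_k=\langle g_k,Ge_k\rangle=E_k-E_{k+1},\qquad \langle g_k,g_{k-1}\rangle=0,\qquad \langle g_k,Gg_{k-1}\rangle=-\Delta_k.\tag{11}
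$$

It follows that

$$
E(e_{k-1}-e_{k+1})=E(g_{k-1}+g_k)=\Delta_{k-1}-\Delta_k.\tag{12}
$$

In particular, $\Delta_k$ is nonincreasing along every orbit. Now take the orbit from Proposition 1. For it, $E\ge\gamma F$, because $G\ge\delta I$.

**Step 1** *Inequality (3) holds.*

*Proof* By (11), $\langle g_k,(I-G)g_{k-1}\rangle=\Delta_k$. Expanding the quadratic form $F$ gives

$$
0\le F(e_k+g_{k-1}-g_k)=f_{k-1}^2+f_{k+1}^2-f_k^2-2\Delta_k.
$$

Since $0\ne Ge_k\in\mathcal R_k$ and $Ge_{k+1}\perp\mathcal R_k$, we have $g_k\ne0$. Thus $\Delta_k>0$. □

**Step 2** *For $0\le k<K$,*

$$
\frac1{E_{k+1}}\ge\frac1{E_k}+\frac4{f_k^2}.\tag{13}
$$

*Proof* For real $s$ and $t$,

$$
s^2t+\tfrac14(1-s)^2(1-t)-t\big(1-(1+s)t\big)^2=(1-t)\Big((1+s)t-\frac{1-s}2\Big)^2.
$$

The right-hand side is nonnegative for $t$ in the spectrum of $G$. Since $Ge_k\in\mathcal R_k$,

$$
E_{k+1}\le E\big(e_k-(1+s)Ge_k\big)\le s^2E_k+\tfrac14(1-s)^2f_k^2.
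$$

Minimization over $s$ gives (13). □

**Step 3** *Inequalities (4) and (5) hold.*

*Proof* From (13) and $E_k\ge\gamma f_k^2$ we get $E_1\le f_0^2/4$ and $E_{k+1}\le E_k/(1+4\gamma)$. This proves (5).

The triangle inequality for the norm $\sqrt F$ and (12) give $\gamma(f_{k+1}-f_{k-1})^2\le\Delta_{k-1}-\Delta_k$. Summation by parts yields

$$
\gamma\Big(f_K^2+\sum_{k=p+1}^{K-1}(k-p)(f_{k+1}-f_{k-1})^2\Big)\le E_K+\sum_{k=p}^{K-1}\Delta_k=E_p.
$$

By (13), $1/E_p\ge4\sum_{i<p}f_i^{-2}$. This proves (4). □

### A.3 Proof of Proposition 3

We construct the nearby orbits backwards. Consider the manifold of pairs $(\tilde G,\tilde{\mathcal R})$, consisting of a symmetric operator and a subspace of the given dimension.

Spectral subspaces persist under small perturbations. So for each $k<k_*$ there is a continuous map

$$
\psi_k:(\tilde G,\tilde{\mathcal R}')\mapsto(\tilde G,\tilde{\mathcal R})
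$$

on an open neighborhood $U_{k+1}$ of $(G,\mathcal R_{k+1})$. Here $\tilde{\mathcal R}$ is the spectral subspace near $\mathcal R_k$ of the compression of $\tilde G$ to $(\tilde{\mathcal R}')^\perp$. Thus $\tilde G\tilde{\mathcal R}\subset\tilde{\mathcal R}\oplus\tilde{\mathcal R}'$. We shrink $U_2,U_3,\dots$ in turn so that $\psi_k(U_{k+1})\subset U_k$ for $k\geq1$.

Let $V_{k+1}\subset U_{k+1}$ be the open set on which the block of $\tilde G$ from $\tilde{\mathcal R}$ to $\tilde{\mathcal R}'$ is invertible. This set is dense. Indeed, that block and its transpose can be changed without changing the compression to $(\tilde{\mathcal R}')^\perp$, and hence without changing $\tilde{\mathcal R}$.

On $V_{k+1}$, the space $\tilde{\mathcal R}$ is regular and $\tilde{\mathcal R}^+=\tilde{\mathcal R}'$. So $\psi_k$ is injective there, and it is an open map by invariance of domain. It follows by induction that the sets

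$$
O_1=V_1,\qquad O_{k+1}=V_{k+1}\cap\psi_k^{-1}(O_k)
$$

are open and dense in $U_1$ and $U_{k+1}$, respectively.

Take points of $O_{k_*}$ tending to $(G,\mathcal R_{k_*})$, and apply $\psi_{k_*-1},\dots,\psi_0$. We obtain regular subspaces $\tilde{\mathcal R}_0$ whose successors satisfy $\tilde{\mathcal R}_k\to\mathcal R_k$ for $k\le k_*$. The same holds for each $k>k_*$, because $\mathcal R_{k_*}$ is regular.

Put $\tilde e_0=\tilde G^{-1}\tilde P_0Ge_0$, where $\tilde P_0$ projects onto $\tilde{\mathcal R}_0$. Then $\tilde e_0\to e_0$, and the successive minimizers $\tilde e_k$ converge to $e_k$. □

### A.4 The Special Case of a Single Plateau

Let $\mathbf 1_J$ denote the indicator function of a set $J$ of integers.

**Proposition 4** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge1$, $0<\delta\le c_0/K$, and $J=\{l,\dots,l+p-1\}$ with $p\in\{2,3\}$ and $-1\le l\le K$. Then some operator on $\mathbb R^{15}$ with spectrum in $(\delta,1)$ has a regular orbit with $\dim\mathcal R_k=4$ and*

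$$
|F(e_k)-\mathbf 1_J(k)|<C_0K^2\delta,\qquad 0\le k\le K.\tag{14}
$$

We first construct a few steps in which a coordinate of weight about $1/\delta$ is switched on and off. We then extend this piece in both directions by an orbit of norm $O(K)$.

Let $\eta>0$ be a sufficiently small absolute constant, and put $\xi=\eta/K$ and $c_0=\eta/256$. Thus $\delta\le\xi/256$. All limits for $\eta\to0$ below are uniform in $K$ and $\delta$. Constants in $O(K)$ and $O(K^2)$ may depend on $\eta$.

Define

$$
C=\operatorname{diag}(c_1,c_2,c_3)=\operatorname{diag}\big(\sqrt{1-\xi},\tfrac12,\tfrac13\big),\qquad q=\big(\sqrt{1-2\eta^2},\eta,\eta\big)^T,
$$

and the vectors $u^k=C^{2k}(I-C^2)^{-1}q$ for $k=0,1,2$. Let $s=0$ if $p=2$, and $s=\eta^2$ if $p=3$. With $\chi_i=c_i^4+sc_i^2$, put

$$
w=(\chi_2-\chi_3,\ \chi_3-\chi_1,\ \chi_1-\chi_2),\qquad h_i=\tau\,\frac{w_i(1-c_i^2)}{c_iq_i},
$$

where $\tau>0$ is chosen such that $\|h\|=\eta$. Then $h^TCu^k=\tau\sum_iw_ic_i^{2k}$. Writing $\nu_*=h^TCu^1$, we get

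$$
h^TCu^0=0,\qquad h^TCu^2+s\nu_*=0,\qquad |\nu_*|=\tau\prod_{i<i'}|c_i^2-c_{i'}^2|.\tag{15}
$$

The numbers $w_i$ are bounded, and $|w_2|,|w_3|$ are bounded away from zero. Hence $\tau/\eta^2$ and $|\nu_*|/\eta^2$ lie between positive absolute constants, and $|h_1|$ is at most an absolute multiple of $\eta^2\xi$. For small $\eta$, therefore,

$$
h^T(I-C^2)^{-1}h\le1.\tag{16}
$$

For $e=(u,v,\nu)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$, define the inner product and the operator $G$ by

$$
|e|^2=2\|u\|^2+30(q^Tu)^2+2\|v\|^2+30v_1^2+\frac{\nu^2}{8\delta},
$$

$$
E(e)=\|u\|^2-2u^TCv+\|v\|^2+(\nu-h^Tv)^2.
$$

The coordinate subspaces $\mathcal U,\mathcal V,\mathcal N$ belonging to $u,v,\nu$ are mutually orthogonal.

**Step 1** *For small $\eta$, the operator $G$ has two eigenvalues in $[2\delta,\xi]$, one eigenvalue $\zeta\in[1/17,1/15]$, and four in $[1/5,4/5]$. The fractions of $|(q,0,0)|^2$ belonging to these three groups tend to $1/2$, $1/2$ and $0$ as $\eta\to0$.*

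*Proof* Pass to orthonormal coordinates with the square root of the Gram matrix. As $\eta\to0$, the matrix of $G$ tends to the direct sum of the scalar $0$, for $\nu$, and

$$
\frac1{32}\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad \frac12\begin{bmatrix}1&-1/2\\-1/2&1\end{bmatrix},\qquad \frac12\begin{bmatrix}1&-1/3\\-1/3&1\end{bmatrix},
$$

for the pairs $(u_i,v_i)$. The direction of $(q,0,0)$ tends to the $u_1$-axis. This proves everything except the bounds on the two lowest eigenvalues.

By (16),

$$
E\ge v^T(I-C^2)v+(\nu-h^Tv)^2\ge(h^Tv)^2+(\nu-h^Tv)^2\ge\nu^2/2.
$$

Also $E\ge(1-c_1)(\|u\|^2+\|v\|^2)$, and $1-c_1\ge\xi/2$. Averaging the two bounds gives

$$
E\ge\frac\xi4(\|u\|^2+\|v\|^2)+\frac{\nu^2}4\ge2\delta|e|^2.
$$

Now consider the plane $u=v=(t,0,0)^T$, with $t$ and $\nu$ arbitrary. Since $h_1^2\le\xi$ by (16), on this plane $E\le4\xi t^2+2\nu^2\le\xi|e|^2$. The min-max principle gives the upper bound. □

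**Step 2** *Put $k_*=p+2$ and $v^*=Cu^2+\nu_*h$. The following table defines an orbit for $0\le k\le k_*$. For $k<k_*$, $\mathcal R_k$ is a spectral subspace of the compression of $G$ to $\mathcal R_{k+1}^\perp$.*

| $k$ | $e_k$ for $p=2$ | $\mathcal R_k$ for $p=2$ | $e_k$ for $p=3$ | $\mathcal R_k$ for $p=3$ |
|---|---|---|---|---|
| 0 | $(u^0,Cu^0,0)$ | $\operatorname{span}(q,0,0)$ | $(u^0,Cu^0,0)$ | $\operatorname{span}(q,0,0)$ |
| 1 | $(u^1,Cu^0,0)$ | $\mathcal V+\mathcal N$ | $(u^1,Cu^0,0)$ | $\mathcal V+\mathcal N$ |
| 2 | $(u^1,Cu^1,\nu_*)$ | $\mathcal U$ | $(u^1,Cu^1,\nu_*)$ | $\mathcal U$ |
| 3 | $(u^2,Cu^1,\nu_*)$ | $\mathcal V+\mathcal N$ | $(u^2,Cu^1,\nu_*)$ | $\mathcal V$ |
| 4 | $(u^2,Cu^2,0)$ | $\mathcal U$ | $(u^2,v^*,\nu_*)$ | $\mathcal U+\mathcal N$ |
| 5 | | | $(Cv^*,v^*,0)$ | $\mathcal V$ |

*Proof* The vector $Ge$ is obtained by applying the inverse of the Gram matrix, which is block diagonal, to

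$$
\big(u-Cv,\ \ v-Cu-(\nu-h^Tv)h,\ \ \nu-h^Tv\big).
$$

We have $u^{k+1}=C^2u^k$ and $u^0-u^1=q$. By (15), $h^TCu^0=0$. Moreover, $h^TCu^2=0$ if $p=2$, and $h^Tv^*=0$ if $p=3$. Substitution gives $Ge_0=(q/32,0,0)$ and $Ge_k\in\mathcal R_k$ in all rows. The other two conditions in (2) can be read off from the table.

Except in two cases, $\mathcal R_k$ is all of $\mathcal R_{k+1}^\perp$. For $k=0$, the compression to $\mathcal U$ has the eigenvalue $1/32$ on $\mathcal R_0$ and the double eigenvalue $1/2$. For $k=2$ and $p=3$, the compression to $\mathcal U+\mathcal N$ is block diagonal, with eigenvalue $8\delta<1/32$ on $\mathcal N$. In both cases $\mathcal R_k$ is a spectral subspace. □

The $u$- and $v$-components in the table are $O(1/\xi)=O(K)$. Also $E(e_k)\le E(e_0)=q^T(I-C^2)^{-1}q\le1/\xi$. Thus, for $0\le k\le k_*$,

$$
F(e_k)=\frac{\nu_*^2}{8\delta}\,\mathbf 1_{\{2,\dots,p+1\}}(k)+O(K^2),\tag{17}
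$$

and $|e_0|,|e_{k_*}|=O(K)$.

**Step 3** *The orbit can be continued regularly from $k_*$, and $|e_k|=O(K)$ for $k_*\le k\le k_*+K$.*

*Proof* In orthonormal coordinates, the block of $G$ between $\mathcal U$ and $\mathcal V$ has smallest singular value at least $\frac13\cdot\frac1{32}$. So $\beta(\mathcal R_{k_*})\ge1/96$. By Lemma 1, $E(g)\ge96^{-2}|g|^2$ for all $g\in\mathcal R_k$ and $k\ge k_*$. By (12),

$$
E(e_k-e_{k+1})\le E(e_0-e_1)=E(q,0,0)=1.
$$

Hence $|e_k-e_{k+1}|\le96$ for $k\ge k_*$. □

**Step 4** *For small $\eta$, the orbit can be extended to $-K\le k<0$ with $|e_k|=O(K)$. Each new $\mathcal R_k$ is a line and a spectral subspace of the compression of $G$ to $\mathcal R_{k+1}^\perp$.*

*Proof* Suppose that $e_k$ is given and that $\mathcal R_k$ is spanned by $\rho=Ge_k$. Let $L,M,U$ be the squared norms of the components of $\rho$ in the lower, middle and upper groups of Step 1. Assume that

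$$
\tfrac12\le M/L\le2,\qquad U\le L.\tag{18}
$$

For small $\eta$ this holds at $k=0$, and $\xi<\zeta/10$.

The function $a\mapsto\langle\rho,(G-aI)^{-1}\rho\rangle$ is continuous on $[\zeta/10,\zeta)$. At the left endpoint it is at most $(10/\zeta)(-L+(M+U)/9)<0$, and it tends to $+\infty$ at the right endpoint. Let $a$ be a zero, and define

$$
e_{k-1}=(I-G/a)^{-1}e_k,\qquad \rho'=Ge_{k-1},\qquad \mathcal R_{k-1}=\operatorname{span}\rho'.
$$

Then $\rho'\perp\rho$ and $e_{k-1}-e_k=\rho'/a$, so (2) holds. Moreover, $(G-aI)\rho'=-a\rho$. Thus $\rho'$ is an eigenvector of the compression to $\rho^\perp$, with eigenvalue $a$. This eigenvalue is simple, because the invertible operator $G-aI$ maps its eigenspace into $\operatorname{span}\rho$.

It remains to preserve (18). Put $\omega=(1-10\xi/\zeta)^{-1}$ and $t=a/(\zeta-a)$. The squared norms for $\rho'$ satisfy

$$
L\le L'\le\omega^2L,\qquad M'=t^2M,\qquad U'\le U/4.
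$$

In the equation for $a$, the lower group contributes a term of modulus between $L/a$ and $\omega L/a$. The other groups contribute between $M/(\zeta-a)$ and $(M+U)/(\zeta-a)$. Hence $L/(M+U)\le t\le\omega L/M$, and

$$
\omega^{-2}(1+U/M)^{-2}\le\frac ML\cdot\frac{M'}{L'}\le\omega^2.
$$

So one backward step increases $|\log(M/L)|$ by at most $2\log\omega+2U/M$.

Let $L_0,M_0,U_0$ be the values at $k=0$. As long as (18) holds, $M\ge L_0/2$. After at most $K$ steps, therefore,

$$
|\log(M/L)|\le|\log(M_0/L_0)|+2K\log\omega+\tfrac{16}3\,U_0/L_0.
$$

By Step 1 and $K\xi=\eta$, the right-hand side tends to zero with $\eta$. Since $U/L$ does not increase, (18) follows by induction for all $K$ steps. We may also assume $\omega^K\le2$.

The component of $e_k$ in the lower group now has norm at most $2|e_0|=O(K)$. The remaining component has norm at most $17\sqrt{M+U}\le17\sqrt{12L_0}$, and $L_0\le|Ge_0|^2=1/32$. □

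**Step 5** (Proof of Proposition 4) Fix $\eta$ such that the preceding steps apply. Then (17) holds for $-K\le k\le k_*+K$.

Adjoin orthonormal eigenvectors $b_1,\dots,b_8$ of $G$, with strictly increasing eigenvalues in $(4/5,1)$. Enlarge each $\mathcal R_k$ to dimension four as follows.

- For even $k<k_*$, use vectors from $\{b_1,b_2,b_3\}$.
- For odd $k<k_*$, use vectors from $\{b_4,b_5,b_6\}$.
- For $k\ge k_*$, use $b_7+(-1)^kb_8$.

The result is an orbit which is regular from $k_*$ on. For $k<k_*$, the compression of $G$ to $\mathcal R_{k+1}^\perp$ splits into an old and a new part. The old part has spectrum at most $4/5$. The new part has simple eigenvalues above $4/5$, and the vectors added to $\mathcal R_k$ are among its eigenvectors. So the hypothesis of Proposition 3 holds.

Start the orbit at index $2-l$, renumber from zero, and multiply its vectors by $\sqrt{8\delta}/|\nu_*|$. Since $|\nu_*|$ is bounded below by an absolute constant, (17) gives (14) for a suitable $C_0$. By Proposition 3, these strict inequalities also hold for a nearby regular orbit, whose operator still has spectrum in $(\delta,1)$. □

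### A.5 The General Case

Let $\mathcal J$ consist of the sets $\{l,l+1\}$ with $-1\le l\le K$ and the sets $\{l,l+1,l+2\}$ with $0\le l\le K-2$. It has $2K+1$ members. We regard their indicator functions as vectors indexed by $0,\dots,K$.

**Lemma 3** *Let $a_0,\dots,a_K\ge0$ satisfy $a_k\le a_{k-1}+a_{k+1}$ for $0<k<K$. Then $a=\sum_{J\in\mathcal J}t_J\mathbf 1_J$ with $t_J\ge0$ and $\sum_Jt_J\le\sum_ka_k$.*

*Proof* We construct finite unions of intervals $A_k\subset\mathbb R$ of measure $a_k$, such that of any two consecutive sets one contains the other. Start with any such $A_0,A_1$.

For $0<k<K$, the set $A_k\setminus A_{k-1}$ has measure $\max(a_k-a_{k-1},0)\le a_{k+1}$. So $A_{k+1}$ can be chosen, as a subset or a superset of $A_k$, to contain it. Thus $A_k\subset A_{k-1}\cup A_{k+1}$.

For each real $s$, the set $\{k:s\in A_k\}$ therefore has no isolated element other than possibly $0$ and $K$. Every run of at least two integers splits into runs of two or three. Hence the indicator of this set is a sum of vectors $\mathbf 1_J$ with $J\in\mathcal J$. Integration over $s$ gives the representation. The bound on $\sum_Jt_J$ holds because every $J$ meets $\{0,\dots,K\}$. □

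*Proof of Theorem 2* Take $c=\min(c_0,1/(4C_0))$. By (6), $\delta<\gamma\le c_0/K$. For each $J\in\mathcal J$, let $(e_k^J,\mathcal R_k^J)$ be the orbit from Proposition 4, and let $F_J=(F(e_k^J))_{k=0}^K$. After a small perturbation which preserves (14), the spectra of the $2K+1$ operators are simple and mutually disjoint.

Let $G$ and $\mathcal R_0$ be the orthogonal direct sums of these operators and of the spaces $\mathcal R_0^J$. For $t_J>0$, the vectors

$$
e_k(t)=\bigoplus_{J\in\mathcal J}\sqrt{t_J}\,e_k^J
$$

form a regular orbit of $G$. Its subspaces have dimension $8K+4$, and its vector of $F$-values is $At:=\sum_Jt_JF_J$.

We claim that $\mathbf f=(f_0^2,\dots,f_K^2)$ is an interior point of the cone generated by the $F_J$. Otherwise there is a vector $\varphi$ with $\sum_k|\varphi_k|=1$, $\varphi^TF_J\ge0$ for all $J$, and $\varphi^T\mathbf f\le0$. By the definition of $\sigma$, the numbers $a_k=f_k^2-(\sigma/3)\operatorname{sign}\varphi_k$ satisfy the hypotheses of Lemma 3. By (14), $\varphi^T\mathbf 1_J\ge-C_0K^2\delta$. Consequently,

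$$
\varphi^T\mathbf f=\frac\sigma3+\varphi^Ta\ge\frac\sigma3-C_0K^2\delta\cdot\frac43\sum_kf_k^2>0,
$$

where the last step uses (6) and $\delta<\gamma$. This contradiction proves the claim.

It follows that $A$ has a linear right inverse $R$. Moreover, $\mathbf f=At^*$ with all $t_J^*>0$, because $\mathbf f$ minus a small positive multiple of $\sum_JF_J$ still lies in the cone.

Apply Proposition 2 with $e_*=e_0(t^*)$. The pencil has order $(8K+4)+15(2K+1)+1=38K+20$. For $t$ near $t^*$ and small $\varepsilon$, the maps

$$
\Phi_\varepsilon(t)=(\mathrm{err}_k^2/\varepsilon^2)_{k=0}^K
$$

are continuous, and they converge uniformly to $At$ as $\varepsilon\to0$.

Fix a small closed ball about the origin of $\mathbb R^{K+1}$. For all sufficiently small $\varepsilon$, the map

$$
z\mapsto z+\mathbf f-\Phi_\varepsilon(t^*+Rz)=A(t^*+Rz)-\Phi_\varepsilon(t^*+Rz)
$$

sends this ball into itself. By Brouwer's theorem it has a fixed point $z$. Then $\Phi_\varepsilon(t^*+Rz)=\mathbf f$, that is, $\mathrm{err}_k=\varepsilon f_k$ for $0\le k\le K$. The rank statement is part of Proposition 2. □
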